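\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Delay-induced cohesion in the Cucker--Smale model with\\ hierarchical leadership and a periodically manoeuvring leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
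We study the Cucker--Smale model under hierarchical leadership when the free-will leader has a $T$-periodic velocity. The weights are $H(1+r^2)^{-\beta}$, and a delay $\tau$ acts both on the weights and on the observed velocities. Let $0<\beta<1/2$ and $\tau\notin T\Z$. For every hierarchy and an open and dense set of manoeuvres, we prove that the diameter of the flock eventually falls below a bound independent of the initial data. For $0<\beta\le1/2$ and $\tau>0$, a full-dimensional oscillation of the leader, with small amplitude $\eps$ and non-exceptional frequency, eventually shrinks every solution to size $O(\eps)$. In the plane the delay is necessary. If $0<\beta\le1/2$ and $\tau\in T\Z$, in particular if $\tau=0$, every manoeuvre with nonzero signed area loses a follower, for an open set of data, at the rate $t^{1/(4-2\beta)}$.
\end{abstract}

\section{Introduction}

How a group of autonomous agents manages to move as a whole is a basic question in biology and in robotics. In the model of Cucker and Smale \cite{CS1,CS2}, the positions $x_i\in\R^d$ and the velocities $v_i\in\R^d$ of $N\ge2$ agents obey
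\[
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^N\Psi(x_i-x_j)(v_j-v_i),
\]
with the communication weight
\begin{equation}\label{psi}
\Psi(x)=\psi(|x|),\qquad \psi(r)=\frac H{(1+r^2)^\beta},\qquad H>0 .
\end{equation}
The state of the group is measured by the diameters
\[
X(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad V(t)=\max_{i,j}|v_i(t)-v_j(t)| .
\]
One speaks of flocking when $X$ is bounded and $V$ tends to zero. All solutions flock when $\beta\le1/2$, see \cite{CS1,HL}. Throughout this paper we assume $0<\beta\le1/2$.

The theory has been extended to nonsymmetric rates and directed graphs (e.g.\ \cite{MT,Cotil}) and to many kinds of time delay (e.g.\ \cite{DHK,RC,Has,Cic}). We are concerned with the hierarchical structure proposed by Shen \cite{Shen}.

\begin{Definition}
An \textbf{HL-flock} is the set of agents $\{1,\dots,N\}$ together with a nonempty \textbf{leader set} $\cL(i)\subset\{1,\dots,i-1\}$ for each $i\ge2$. It is a \textbf{tree} if each leader set has one element.
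\end{Definition}

Pignotti and Reche Vallejo \cite{PR1} added a delay $\tau\ge0$ to Shen's model. In their system the followers $i=2,\dots,N$ satisfy, for $t>0$,
\begin{equation}\label{CS}
\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\sum_{j\in\cL(i)}\Psi\big(x_i(t-\tau)-x_j(t-\tau)\big)\big(v_j(t-\tau)-v_i(t)\big),
\end{aligned}
\end{equation}
with continuous initial data $x_i^0,v_i^0$ on $[-\tau,0]$. Agent $1$ is a \emph{free-will leader}: its trajectory $x_1\in C^1([-\tau,+\infty))$ is prescribed, and $v_1=\dot x_1$. Solutions are unique and global. It is proved in \cite{PR1} that flocking holds for every $\tau$ if the leader has constant velocity. It also holds if the leader's acceleration is $O((1+t)^{-\mu})$ with $\mu>\Gamma-1$, where $\Gamma$ is the depth of the hierarchy. The undelayed case goes back to \cite{Shen}, and a weighted integrability condition is used in \cite{PR2}.

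In all these results the acceleration of the leader is integrable, so that its velocity settles down. Real leaders keep turning: hierarchies in pigeon flocks were detected from the delays with which turns are copied \cite{Nagy}. A leader of persistently varying velocity can be tracked by means of suitably designed controls \cite{GMRS}. However, system \eqref{CS} contains neither controls nor attractive forces. We ask whether alignment alone keeps the flock together behind such a leader, and what role the delay plays.

We consider a leader with $T$-periodic velocity, that is, $x_1(t)=v_*t+\xi(t)$ with $\xi$ of period $T$. System \eqref{CS} is Galilean invariant, so we always work in the frame where $v_*=0$. Let $C^k_T$ be the Banach space of $T$-periodic maps $\R\to\R^d$ of class $C^k$.

\begin{Definition}
A \textbf{manoeuvre} is an element $\xi$ of $C^1_T$. It \textbf{gathers} the flock if there is a constant $M$ such that every solution of \eqref{CS} with $x_1=\xi$ satisfies $\limsup_{t\to+\infty}X(t)\le M$.
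\end{Definition}

This is much more than boundedness of $X$, because $M$ does not depend on the initial data. A leader of constant velocity never gathers the flock, since every rigidly translating configuration is then a solution. We prove the following results, for an arbitrary HL-flock.
\begin{enumerate}
\item If $\beta<1/2$ and $\tau\notin T\Z$, then in any dimension an open and dense set of manoeuvres gathers the flock (Theorem \ref{main}). There is no smallness condition on the delay, the manoeuvre or the data.
\item If $\beta\le1/2$ and $\tau>0$, an oscillation of small amplitude $\eps$, not contained in a hyperplane and with frequency outside a discrete set, gathers the flock with $M=O(\eps)$ (Theorem \ref{collapse}).
\item If $d=2$ and $\tau\in T\Z$, every manoeuvre with nonzero signed area loses agent $2$ for an open set of data. The distance grows like an explicit multiple of $t^{1/(4-2\beta)}$ (Theorem \ref{escape}). For $\beta=1/2$, large enough multiples of such a manoeuvre lose agent $2$ for any given delay.
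\end{enumerate}
So, in the plane and for $\beta<1/2$, a generic periodic leader keeps its flock for all initial data if and only if $\tau\notin T\Z$. The results of \cite{PR1} suggest that a hierarchy protects the flock from the delay. Behind a manoeuvring leader the delay is in fact what holds the flock together.

The following formula is only a guide to the proofs. Consider a planar follower at a large distance $R$ from the leader, in the direction $n$. Let $\av{\cdot}$ be the mean over a period, and let $\cA$ be the signed area swept by $\xi$ per unit time. Then, on average,
\[
\frac{dR}{dt}\approx\frac{4\beta^2\cA^2}{R^3\psi(R)}-\frac{\beta\psi(R)}{R}\,\Big\langle\big(n\cdot(\xi(t)-\xi(t-\tau))\big)^2\Big\rangle .
\]
The first term is centrifugal: the leader drags the follower into a slow rotation. The second term is an attraction produced by the delay. It has a definite sign, it vanishes for $\tau\in T\Z$, and otherwise it is of larger order in $R$ exactly when $\beta<1/2$. The attraction depends on the weights being delayed as in \eqref{CS}; see Remark \ref{convention}.

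Beneficial effects of delay have been observed numerically for a noisy Cucker--Smale model \cite{EHS} and for the Vicsek model \cite{PSIV}. Drifts induced by a sensorial delay are known for light-sensitive agents \cite{MMWV}. We know of no earlier theorem on the cohesion of \eqref{CS} behind a periodically manoeuvring leader. Our induction along the hierarchy follows \cite{Shen,PR1}. We also borrow general ideas from averaging theory \cite{SVM} and vibrational control \cite{Mee}, and the notion of persistent excitation from adaptive control \cite{NA}. No result from these works is needed in the proofs.

In Section \ref{s2} we study one follower and construct a Lyapunov functional which exhibits the attraction. In Section \ref{s3} we show that the excitation supplied by the leader reaches the whole hierarchy, and we deduce the gathering theorems. Section \ref{s4} contains the escape result.

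\section{Preliminary results}\label{s2}

For a function $u$ of time we write $u_\tau(t)=u(t-\tau)$. In an HL-flock, each agent sees the motion of its leaders as given. We therefore begin with the system
\begin{equation}\label{one}
\dot x=v,\qquad \dot v=\sum_{j=1}^m\Psi(x_\tau-\eta_j)(\dot\eta_j-v),\qquad t\ge t_0,
\end{equation}
where the $\eta_j$ are $C^1$ curves such that, for some $\rho>0$,
\begin{equation}\label{rho}
|\eta_j(t)|\le\rho,\qquad|\dot\eta_j(t)|\le\rho,\qquad t\ge t_0 .
\end{equation}
For agent $l$ of the flock, the $\eta_j$ are the delayed positions of the agents in $\cL(l)$.

Set $\lambda(r)=-\psi'(r)/\psi(r)=2\beta r/(1+r^2)$. For $r=|x|>0$ we have $\nabla\Psi(x)=-\psi(r)\lambda(r)x/r$ and
\begin{equation}\label{symbol}
0<\lambda\le\frac1r,\qquad|\lambda'|\le\frac\lambda r,\qquad|\nabla^2\Psi|\le\frac{2\psi\lambda}r,\qquad|\nabla^3\Psi|\le\frac{C\psi}{r^3}.
\end{equation}
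In particular, if $r$ is multiplied by $s\in[1/q,q]$, then $\psi$ and $\lambda$ are multiplied by factors in $[1/q,q]$. The function $r\psi(r)$ is increasing, and it is unbounded if $\beta<1/2$.

\begin{Lemma}\label{vel}
Solutions of \eqref{one}--\eqref{rho} satisfy $|v|\le\max\{\rho,|v(t_0)|\}$ and $\limsup_{t\to+\infty}|v|\le\rho$.
\end{Lemma}

\begin{proof}
Let $\alpha=\sum_j\Psi(x_\tau-\eta_j)$. Then $\frac d{dt}|v|\le\alpha(\rho-|v|)$, which gives the first bound. Hence $|x|$ grows at most linearly. Since $\beta\le1/2$, we get $\int^{+\infty}\alpha\,dt=+\infty$, and the second bound follows.
\end{proof}

Along a solution of \eqref{one} we use the notation
\begin{equation}\label{notation}
R=|x_\tau|,\quad n=\frac{x_\tau}R,\quad a=\psi(R),\quad\lambda=\lambda(R),\quad S=\sum_{j=1}^m\eta_j,\quad p=\frac va-S .
\end{equation}
Suppose that $R\ge2\rho$. Taylor's formula and \eqref{symbol} give
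\begin{equation}\label{vdot}
\dot v=a(\dot S-mv+F),\qquad F=\sum_{j=1}^m\Big(\lambda\,n\cdot\eta_j+O\big(\lambda\rho^2/R\big)\Big)(\dot\eta_j-v).
\end{equation}
For $t\ge t_0+\tau$ we have $\frac d{dt}(1/a)=\lambda(n\cdot v_\tau)/a$, and therefore
\begin{equation}\label{pdot}
\dot p=-mv+G=-ma(p+S)+G,\qquad G=F+\frac\lambda a(n\cdot v_\tau)\,v .
\end{equation}

\begin{Definition}
Let $\tau,\ell,\kappa>0$. A curve $S$ is \textbf{$(\ell,\kappa)$-exciting} if, for all sufficiently large $t$,
\begin{equation}\label{exc}
\big\|e\cdot(S-S_\tau)-b\big\|_{L^2(t,t+\ell)}\ge\kappa\qquad\text{for all unit vectors }e\text{ and all }b\in\R .
\end{equation}
\end{Definition}

The next proposition is the main estimate of the paper. It requires no periodicity.

\begin{Proposition}\label{key}
Let $\tau,\ell,\kappa>0$. There is $\delta>0$, depending only on $H,\beta,\tau,m,\ell,\kappa$, with the following property. Assume that \eqref{rho} holds, that $S$ is $(\ell,\kappa\rho)$-exciting, and that $R_1\psi(R_1)\ge\rho/\delta$. Then every solution of \eqref{one} satisfies
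\[
\limsup_{t\to+\infty}|x(t)|\le2R_1 .
\]
\end{Proposition}

\begin{proof}
In this proof, all constants depend only on $H,\beta,\tau,m,\ell,\kappa$, and $\delta$ is small in terms of them. By Lemma \ref{vel}, after increasing $t_0$ we may assume that $|v|\le2\rho$ and that the excitation inequality holds for $t\ge t_0$.

Let $I$ be an interval on which $R\ge R_1$, with first point $t_1\ge t_0+\tau$. We will prove that
\begin{equation}\label{claim}
I\text{ is bounded, and }R\le2R(t_1)\text{ on }I .
\end{equation}
This suffices. Indeed, $R$ then drops below $R_1$ at some time, and every later excursion above $R_1$ starts at $R=R_1$ and so stays below $2R_1$.

On $I$ we have
\begin{equation}\label{small}
\lambda\rho\le\rho/R\le\delta a\le\delta H .
\end{equation}
Thus, on a subinterval of length at most $\ell+\tau$, the quantities $R,a,\lambda$ change by factors $1+O(\delta)$, and $n$ changes by $O(\delta)$. Also $F=O(\lambda\rho^2)=O(\delta a\rho)$.

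\medskip
\emph{Step 1: the follower slows down.} Since $v/a=p+S$, we have $|G|\le C\delta a(\rho+|p|)$. By \eqref{pdot},
\[
\frac d{dt}|p|\le-ma|p|+m^2a\rho+C\delta a(\rho+|p|)\le-\frac a2|p|\qquad\text{whenever }|p|\ge4m\rho .
\]
Let $t_2$ be the first time in $I$ at which $|p|\le4m\rho$, or $t_2=\sup I$ if there is none. On $[t_1,t_2)$ we have $|v|\le2a|p|$, so
\[
\int_{t_1}^{t_2}|v|\,dt\le4|p(t_1)|\le\frac{C\rho}{a(t_1)}\le C\delta R(t_1).
\]
Hence $R\le(1+C\delta)R(t_1)$ on $[t_1,t_2)$. In particular $a$ is bounded below there, and so $t_2<+\infty$. After $t_2$, the bound $|p|\le4m\rho$ persists in $I$. On $I'=I\cap[t_2+\tau,+\infty)$ we therefore have
\begin{equation}\label{slow}
p=O(\rho),\qquad \sup_{[t-\tau,t]}|v|=O(a\rho),\qquad G=O(\lambda\rho^2).
\end{equation}

\medskip
\emph{Step 2: a Lyapunov functional.} Let $z=x+p/m$. Then $m\dot z=G$ by \eqref{pdot}, and $z=x_\tau+O(\rho)$ on $I'$. Denote by $u^n$ the component of a vector $u$ along $n(t)$. Since $z/|z|=n+O(\rho/R)$, formulas \eqref{vdot}, \eqref{pdot} and \eqref{slow} give
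\begin{equation}\label{zdot}
m\frac d{dt}|z|=\lambda\Big[\sum_j\eta_j^n\,\dot\eta_j^n-S^nv^n+\frac{v_\tau^nv^n}a\Big]+O\Big(\frac{\lambda\rho^3}R\Big).
\end{equation}
Here $\dot\eta_j^n$ means $n\cdot\dot\eta_j$. Define on $I'$
\[
\cE=m|z|+\frac\lambda2\Big[\frac{(p^n)^2}m-\sum_j(\eta_j^n)^2+\frac1a\int_{t-\tau}^t\big(n(t)\cdot v(s)\big)^2\,ds\Big].
\]
By \eqref{small} and \eqref{slow},
\begin{equation}\label{ER}
\cE=mR+O(\rho).
\end{equation}

We differentiate the second term of $\cE$. By \eqref{symbol}, the derivatives of $\lambda$, $1/a$ and $n$ have relative size $O(\rho/R)$, so they contribute $O(\lambda\rho^3/R)$. The same bound holds for $\lambda p^nG^n$. Up to such errors, the derivative is
\[
\lambda\Big[-p^nv^n-\sum_j\eta_j^n\,\dot\eta_j^n+\frac{(v^n)^2-(v_\tau^n)^2}{2a}\Big].
\]
Add this to \eqref{zdot} and use $p+S=v/a$. The terms containing $\eta_j$ cancel, and the remaining ones form a perfect square:
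\begin{equation}\label{Edot}
\dot\cE=-\frac\lambda{2a}\big(n\cdot(v-v_\tau)\big)^2+O(\delta\lambda a\rho^2).
\end{equation}
In the error term we used $\rho/R\le\delta a$.

\medskip
\emph{Step 3: the dissipation is effective.} Let $[t,t+\ell]\subset I'$, and let $a_0,\lambda_0,n_0$ be the values of $a,\lambda,n$ at time $t$. By \eqref{vdot},
\[
\dot v=a_0(\dot S-mv)+O(\delta a_0\rho)\qquad\text{on }[t-\tau,t+\ell].
\]
Put $u=n_0\cdot(v-v_\tau)/a_0$ and $g=n_0\cdot(S-S_\tau)$. Then $\dot g=\dot u+ma_0u+O(\delta\rho)$ on $[t,t+\ell]$. Integrating, we obtain
\[
g(s)-\big(g(t)-u(t)\big)=u(s)+ma_0\int_t^su+O(\delta\rho).
\]
The excitation inequality now gives
\[
\kappa\rho\le(1+mH\ell)\|u\|_{L^2(t,t+\ell)}+C\delta\rho .
\]
Moreover, $n\cdot(v-v_\tau)=a_0(u+O(\delta\rho))$ by \eqref{slow}. For small $\delta$, integration of \eqref{Edot} thus yields
\begin{equation}\label{drop}
\cE(t+\ell)-\cE(t)\le-c\,\lambda_0a_0\rho^2,\qquad c>0 .
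\end{equation}

\medskip
\emph{Step 4: conclusion.} By \eqref{ER} and \eqref{drop}, we have $R\le R(t_2+\tau)+C\rho$ at the times $t_2+\tau+k\ell\in I$, $k=0,1,\dots$. As $|\dot R|\le2\rho$, Step 1 and \eqref{small} give $R\le(1+C\delta)R(t_1)\le2R(t_1)$ on all of $I$. So $R$ stays in $[R_1,2R(t_1)]$, where $\lambda a$ has a positive lower bound. If $I$ were unbounded, \eqref{drop} would force $\cE\to-\infty$, against \eqref{ER}. This proves \eqref{claim}.
\end{proof}

\section{The gathering result}\label{s3}

To apply Proposition \ref{key} along the hierarchy, we must know that the \emph{sum} of the positions of the leaders of each agent is exciting. This is not automatic. Oscillations which reach an agent by different routes could cancel, and the nonlinear motion of the intermediate agents is not known. We will exclude cancellations by following a singularity of the manoeuvre down the hierarchy.

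\begin{Definition}
Let $k\ge1$. A manoeuvre $\xi\in C^k_T$ is \textbf{kinked} if there is a locally finite $T$-periodic set $\cB\subset\R$ such that
\begin{enumerate}
\item $\xi^{(k+1)}$ exists and is continuous outside $\cB$, and it has one-sided limits on $\cB$;
\item the jumps $J(b)$ of $\xi^{(k+1)}$ at the points $b\in\cB$ span $\R^d$;
\item $(\cB+\tau)\cap\cB=\varnothing$.
\end{enumerate}
\end{Definition}

\begin{Theorem}\label{main}
Let $0<\beta<1/2$, $d\ge1$, $T>0$, and let $\tau>0$ with $\tau\notin T\Z$. Consider any HL-flock. Let $\cG$ be the set of manoeuvres $\xi\in C^1_T$ for which there are $\theta,M>0$ with the following property: whenever
\begin{equation}\label{close}
\limsup_{t\to+\infty}\big(|x_1-\xi|+|v_1-\dot\xi|\big)\le\theta ,
\end{equation}
every solution of \eqref{CS} satisfies $\limsup_{t\to+\infty}(X+V)\le M$.

Then $\cG$ is open in $C^1_T$, and $\cG\cap C^k_T$ is dense in $C^k_T$ for every $k\ge1$. Moreover:
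\begin{itemize}
\item[(a)] $\cG$ contains every kinked manoeuvre.
\item[(b)] Suppose that the flock is a tree, that $e\cdot\dot\xi$ has at most $\nu$ zeros in $[0,T)$ for each unit vector $e$, and that $\tau<2T/\nu$. Then $\xi\in\cG$.
\end{itemize}
\end{Theorem}

Every $\xi\in\cG$ gathers the flock. Note that the leader in \eqref{close} need not be periodic. For small manoeuvres we can include the exponent $\beta=1/2$ and estimate $M$.

\begin{Theorem}\label{collapse}
Let $0<\beta\le1/2$, $d\ge1$ and $\tau>0$, and consider any HL-flock. Let $\gamma\in C^1_{2\pi}$ be a curve not contained in an affine hyperplane. There is a set $Z\subset(0,+\infty)$, with finitely many points in each bounded interval, such that the following holds. For each $\omega\in(0,+\infty)\setminus Z$ there are $\eps_0,M>0$ such that, if $x_1(t)=\eps\gamma(\omega t)$ with $0<\eps\le\eps_0$, then every solution of \eqref{CS} satisfies
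\[
\limsup_{t\to+\infty}\big(X(t)+V(t)\big)\le M\eps .
\]
\end{Theorem}

Both proofs rest on a compactness lemma. For $\sigma\ge0$, let $(S_\sigma)$ be system \eqref{CS} with $\Psi(x)$ replaced by $\Psi(\sigma x)$. Thus $(S_1)$ is our system, and $(S_0)$ is linear, with constant weight $H$. An \emph{entire solution} is a solution defined on $\R$, with $x_1=\xi$ and with bounded positions and velocities.

\begin{Definition}
A manoeuvre $\xi$ is \textbf{nondegenerate} for $(S_\sigma)$ if the following holds for each $l=2,\dots,N$. For every entire solution of $(S_\sigma)$ for the agents $1,\dots,l-1$, and every unit vector $e$, the function $e\cdot\sum_{j\in\cL(l)}x_j$ is not $\tau$-periodic.
\end{Definition}

\begin{Lemma}\label{compact}
Let $\xi$ be nondegenerate for $(S_{\sigma_0})$, and let $2\le l\le N$ and $M>0$. There is $\theta>0$ with the following property. Suppose that $|\sigma-\sigma_0|\le\theta$, and that a solution of $(S_\sigma)$ satisfies \eqref{close} and
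\[
\limsup_{t\to+\infty}\big(|x_j|+|v_j|\big)\le M,\qquad j<l .
\]
Then $S=\sum_{j\in\cL(l)}x_j$ is $(1/\theta,\theta)$-exciting.
\end{Lemma}

\begin{proof}
Assume that the statement fails for $\theta=1/k$, for every $k\ge1$. We obtain parameters $\sigma_k\to\sigma_0$, solutions $(x_j^k)$, unit vectors $e_k$, numbers $b_k$ and times $t_k$ such that
\[
\|e_k\cdot(S^k-S^k_\tau)-b_k\|_{L^2(t_k,t_k+k)}<1/k .
\]
Each $t_k$ can be taken as large as we wish. So we may assume that, from time $t_k-\tau$ on, $|x_j^k|+|v_j^k|\le M+1$ for $j<l$ and $|x_1^k-\xi|+|v_1^k-\dot\xi|\le2/k$. In particular, the $b_k$ are bounded.

Choose $s_k\in T\Z$ within distance $T$ of $t_k+k/2$, and shift time by $s_k$. The shifted leaders converge to $\xi$ in $C^1_{\rm loc}(\R)$. By the equations, the shifted followers $2,\dots,l-1$ are bounded in $C^2$. Along a subsequence, they converge in $C^1_{\rm loc}(\R)$ to an entire solution of $(S_{\sigma_0})$, while $e_k\to e$ and $b_k\to b$. The limit satisfies $e\cdot(S-S_\tau)=b$ on $\R$. Since $S$ is bounded, $b=0$. This contradicts nondegeneracy.
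\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The set $\cG$ is open by its definition: if $\xi$ has the stated property with $\theta$, then all sufficiently close manoeuvres have it with $\theta/2$.

\medskip
\emph{Step 1: a manoeuvre which is nondegenerate for $(S_1)$ belongs to $\cG$.} We show by induction on $l$ that there are $\theta_l,M_l>0$ such that \eqref{close} with $\theta=\theta_l$ implies $\limsup(|x_j|+|v_j|)\le M_l$ for all $j\le l$. This is clear for $l=1$.

Assume it for $l-1$. Let $\theta$ be given by Lemma \ref{compact} with $\sigma_0=1$ and $M=M_{l-1}$, and set $\theta_l=\min\{\theta,\theta_{l-1}\}$. For large times, agent $l$ solves \eqref{one}--\eqref{rho} with $\rho=2M_{l-1}$, and the sum of the $\eta_j$ is $(1/\theta,\theta)$-exciting. Take $\delta$ from Proposition \ref{key}, with $\ell=1/\theta$ and $\kappa=\theta/\rho$. Since $\beta<1/2$, there is $R_1$ with $R_1\psi(R_1)\ge\rho/\delta$. Neither $\delta$ nor $R_1$ depends on the solution. By Proposition \ref{key} and Lemma \ref{vel}, we can take $M_l=2R_1+\rho$.

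\medskip
\emph{Step 2: proof of (a).} Let $\xi\in C^k_T$ be kinked, and consider an entire solution. Define the levels $h_1=0$ and $h_i=1+\min_{j\in\cL(i)}h_j$. We claim, for each agent $i$ of this solution:
\begin{quote}
$x_i\in C^{k+h_i}$. Its derivative of order $k+h_i+1$ is continuous outside $\cB+h_i\tau$, and its jump at $b+h_i\tau$ is a positive multiple of $J(b)$, for each $b\in\cB$.
\end{quote}
This is true for $i=1$. Assume it for all $j<i$, and put $r=k+h_i-1\ge1$. Every $x_j$ with $j\in\cL(i)$ is of class $C^r$, and those with $h_j\ge h_i$ are of class $C^{r+1}$.

If $x_i\in C^s$ with $1\le s\le r$, the right-hand side of the velocity equation in \eqref{CS} is of class $C^{s-1}$, so $x_i\in C^{s+1}$. Hence $x_i\in C^{r+1}$, and the weights $a_{ij}=\Psi(x_i-x_j)$ are of class $C^r$. Differentiating the velocity equation $r$ times, we find
\[
x_i^{(r+2)}(t)=\sum_{j\in\cL(i),\ h_j=h_i-1}a_{ij}(t-\tau)\,x_j^{(r+1)}(t-\tau)+\text{a continuous function}.
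\]
The sum is nonempty and its coefficients are positive and continuous. The claim follows.

Now let $S=\sum_{j\in\cL(l)}x_j$ and $r=k+h_l-1$. By the claim, $S^{(r+1)}$ is continuous outside $\cB+(h_l-1)\tau$, and its jump at $b+(h_l-1)\tau$ is a positive multiple of $J(b)$. Given a unit vector $e$, choose $b$ with $e\cdot J(b)\ne0$. Then $e\cdot S^{(r+1)}$ jumps at $b+(h_l-1)\tau$. It is continuous at $b+h_l\tau$, because $b+\tau\notin\cB$. So $e\cdot S$ is not $\tau$-periodic, and $\xi$ is nondegenerate.

\medskip
\emph{Step 3: density.} Fix $k\ge1$. Let $\phi$ be a $(k+1)$-fold $T$-periodic primitive of the mean-zero sawtooth function with jumps on $T\Z$. Choose distinct points $b_1,\dots,b_d$ in an interval of length less than $\operatorname{dist}(\tau,T\Z)$, and a basis $e_1,\dots,e_d$ of $\R^d$. If $\xi$ is a smooth manoeuvre and $s\ne0$, then
\[
\xi(t)+s\sum_{q=1}^d\phi(t-b_q)\,e_q
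\]
is kinked, with $\cB=\{b_1,\dots,b_d\}+T\Z$. It converges to $\xi$ in $C^k_T$ as $s\to0$. Smooth manoeuvres are dense in $C^k_T$, so density follows from (a).

\medskip
\emph{Step 4: proof of (b).} Consider an entire solution and a unit vector $e$, and set $u_i=e\cdot v_i$. If $\cL(i)=\{j\}$, then
\[
\frac d{dt}\Big(u_i(t)\exp\int_0^ta_{ij}(s-\tau)\,ds\Big)
\]
is a positive multiple of $u_j(t-\tau)$. By Rolle's theorem, $u_j(\cdot-\tau)$ vanishes between any two zeros of $u_i$. By induction, each $u_i$ has at most $\nu(L/T+1)+N$ zeros in an interval of length $L$.

If $e\cdot x_i$ were $\tau$-periodic, $u_i$ would have at least two zeros in every half-open interval of length $\tau$. Letting $L\to+\infty$, we would get $2/\tau\le\nu/T$, which is excluded. Since each leader set has one element, $\xi$ is nondegenerate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{collapse}]
Let $\xi(t)=\gamma(\omega t)$. We first choose $Z$ so that $\xi$ is nondegenerate for $(S_0)$ when $\omega\notin Z$. With $m_i=\#\cL(i)$, that system reads
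\[
\dot v_i+Hm_iv_i=H\sum_{j\in\cL(i)}v_j(\cdot-\tau).
\]
It has only one family of velocities bounded on $\R$, and these are periodic. The Fourier coefficient of $v_i$ at the frequency $k\omega$ is $g_i(k\omega)$ times that of $v_1$, where
\[
g_1=1,\qquad g_i(s)=\frac{H\exp(-\mathrm is\tau)}{\mathrm is+Hm_i}\sum_{j\in\cL(i)}g_j(s).
\]
The functions $g_i$ are real analytic on $\R$, and $g_i(0)=1$.

By the assumption on $\gamma$, there is $K$ such that the real and imaginary parts of its Fourier coefficients $\hat\gamma(1),\dots,\hat\gamma(K)$ span $\R^d$. Let $Z$ be the set of positive zeros of
\[
\omega\longmapsto\prod_{k=1}^K\Big[\big(1-\exp(-\mathrm ik\omega\tau)\big)\prod_{i=2}^Ng_i(k\omega)\Big].
\]
This function is analytic on $\R$ and not identically zero, so $Z$ is finite in bounded intervals.

Let $\omega\notin Z$, and suppose that $e\cdot\sum_{j\in\cL(l)}x_j$ is $\tau$-periodic. Then so is its derivative, whence
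\[
\big(1-\exp(-\mathrm ik\omega\tau)\big)\Big(\sum_{j\in\cL(l)}g_j(k\omega)\Big)\,e\cdot\hat\gamma(k)=0,\qquad k=1,\dots,K .
\]
The first two factors are nonzero, the second because $g_l(k\omega)\neq0$. So $e=0$, and $\xi$ is nondegenerate for $(S_0)$.

Now let $x_1=\eps\xi$. The functions $x_i/\eps$ solve $(S_\eps)$ with leader $\xi$. We show by induction on $l$ that there are $\eps_l,M_l>0$ such that $\limsup(|x_j|+|v_j|)\le M_l\eps$ for $j\le l$ and $\eps\le\eps_l$. The case $l=1$ is clear.

Assume the bound for $l-1$, and apply Lemma \ref{compact} with $\sigma_0=0$ and $M=M_{l-1}$. For $\eps\le\min\{\theta,\eps_{l-1}\}$, the curve $\sum_{j\in\cL(l)}x_j$ is $(1/\theta,\theta\eps)$-exciting. We use Proposition \ref{key} for the original system, with
\[
\rho=2M_{l-1}\eps,\qquad\ell=1/\theta,\qquad\kappa=\theta/(2M_{l-1}).
\]
The resulting $\delta$ is independent of $\eps$. For small $\eps$, the number $R_1=\rho/(\delta\psi(1))$ is at most $1$, so $R_1\psi(R_1)\ge\rho/\delta$. Hence $\limsup(|x_l|+|v_l|)\le2R_1+\rho$, which is a fixed multiple of $\eps$.
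\end{proof}

\begin{Remark}
The constants $M$ come from a compactness argument. They are not explicit, and we claim no uniformity in $N$ or in $\tau$.
\end{Remark}

\begin{Remark}
For $d=1$ and $\tau=0$, the quantity $v_2+\int_0^{x_2-x_1}\Psi$ is conserved, whatever the leader does. By Lemma \ref{vel}, no manoeuvre can then gather the flock. In the plane the undelayed model behaves worse, as we show next.
\end{Remark}

\section{Escape from a free-will leader}\label{s4}

In this section $d=2$ and $\tau\ge0$. We write $(u_1,u_2)^\perp=(-u_2,u_1)$, and $\av{\cdot}$ is the mean over a period $T$. For a $T$-periodic curve $\zeta=(\zeta_1,\zeta_2)$ let
\[
\cA(\zeta)=\av{\zeta_1\dot\zeta_2},
\]
the signed area enclosed by $\zeta$, divided by $T$. For a manoeuvre $\xi$ and a unit vector $e$, we put $\cA=\cA(\xi)$ and
\[
\Lambda(e)=4\beta^2\cA^2-\frac{H^2}2\Big\langle\big(e\cdot(\xi-\xi_\tau)\big)^2\Big\rangle .
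\]
If $\tau\in T\Z$, then $\Lambda$ is the constant $4\beta^2\cA^2$. After a translation we may assume $\av\xi=0$. In every HL-flock $\cL(2)=\{1\}$, so it is enough to look at agent $2$.

\begin{Theorem}\label{escape}
Let $d=2$, $0<\beta\le1/2$, and $x_1=\xi\in C^1_T$ with $\av\xi=0$. Assume that $\tau\in T\Z$ or $\beta=1/2$, and that $\min\Lambda>0$. Consider initial data such that $R_0=|x_2^0(0)|$ is sufficiently large, and
\begin{equation}\label{data}
|v_2^0(0)|<\psi(R_0),\qquad|x_2^0(s)-x_2^0(0)|<1\quad\text{for }s\in[-\tau,0].
\end{equation}
Then, as $t\to+\infty$,
\[
\min\Lambda+o(1)\le\frac{H\,|x_2(t)-x_1(t)|^{4-2\beta}}{(4-2\beta)\,t}\le\max\Lambda+o(1).
\]
In particular, if $\tau\in T\Z$ and $\cA\ne0$, then
\[
|x_2(t)-x_1(t)|\sim\Big(\frac{4\beta^2(4-2\beta)\cA^2}H\,t\Big)^{\frac1{4-2\beta}} .
\]
\end{Theorem}

\begin{proof}
The pair $(x,v)=(x_2,v_2)$ solves \eqref{one} with $m=1$, $t_0=0$ and $\eta=\xi_\tau$. We keep the notation \eqref{notation}. Constants may now depend on $H,\beta,\tau,T,\xi$, but not on $R_0$, which is large. Note that $\cA\neq0$.

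Let $t^*\le+\infty$ be the first time at which $R=R_0/2$. Until the end of the proof we work on $[0,t^*)$. By Lemma \ref{vel}, $v=O(1)$. So, on time intervals of bounded length, $R$ changes by $O(1)$ and $a$ changes by a factor $1+O(1/R)$. The weight $\alpha=\Psi(x_\tau-\eta)$ equals $a(1+O(1/R))$, and $\dot v=\alpha(\dot\eta-v)=O(a)$. We will often use that $1/R=O(a)$, which holds because $\beta\le1/2$.

\medskip
\emph{Step 1: a relaxation principle.} By \eqref{data}, $v=O(a)$ on $[0,\tau]$, so $p(\tau)=O(1)$. For $t\ge\tau$ we have $v_\tau=v+O(a)=O(a(1+|p|))$ and $F=O(1/R)$. Then \eqref{pdot} gives
\[
\frac d{dt}|p|\le a\Big(-|p|+C+\frac C{R_0}(1+|p|)^2\Big).
\]
The right-hand side is negative when $|p|$ equals a large fixed constant and $R_0$ is large. Hence $p=O(1)$, and for $t\geq\tau$
\begin{equation}\label{va}
v=O(a),\qquad\dot R=O(a),\qquad\dot n=O(a/R).
\end{equation}

Put $t_1=R_0^{1/2}/\psi(R_0)$. By \eqref{va}, $R=R_0+O(R_0^{1/2})$ on $[0,20t_1]$, and so $t^*>20t_1$. Let $w$ be one of the functions $R^{-1}$, $R^{-2}$, $a$, $a^{-1}R^{-2}$. Then $\dot w/w=O(a/R)$. Let $1\le i\le10$, and suppose that $Y(it_1)=O(1)$ and
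\begin{equation}\label{relax}
\dot Y=-a\big(1+O(1/R)\big)Y+O(aw)\qquad\text{for }t\ge it_1 .
\end{equation}
Then $\frac d{dt}(|Y|/w)\le-\frac a2|Y|/w+Ca$. At time $it_1$ we have $|Y|/w=O(R_0^2)$, while $\int_{it_1}^{(i+1)t_1}a\ge R_0^{1/2}/2$. Consequently,
\[
Y=O(w)\qquad\text{for }t\ge(i+1)t_1 .
\]
We will use this principle five times. To leave room for the delayed arguments, we allow a further time $t_1$ between successive uses. All the estimates below then hold for $10t_1\le t<t^*-T$.

\medskip
\emph{Step 2: the motion is nearly periodic.} Let $Du(t)=u(t)-u(t-T)$. Since $\eta$ is periodic,
\[
\frac d{dt}Dx=\int_{t-T}^t\alpha(\dot\eta-v)\,ds=-a\,Dx+O(a/R).
\]
By \eqref{relax}, $Dx=O(1/R)$. It follows that $D\alpha=O(aR^{-1}|Dx(t-\tau)|)=O(aR^{-2})$, and
\[
\frac d{dt}Dv=-\alpha\,Dv+D\alpha\,\big(\dot\eta-v(t-T)\big)=-\alpha\,Dv+O(aR^{-2}).
\]
By \eqref{relax} again, $Dv=O(R^{-2})$.

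\medskip
\emph{Step 3: the averaged equation.} Let $\chi(s)=T^{-1}(1-|s|/T)_+$. We have $\sum_j\chi(s+jT)=1/T$ and $\sum_j(s+jT)\chi(s+jT)=0$. So, for every $T$-periodic function $h$,
\begin{equation}\label{chi}
\int\chi(s)h(s)\,ds=\av h,\qquad\int s\chi(s)h(s)\,ds=0 .
\end{equation}
Define
\[
\bar x(t)=\int\chi(s)x(t+s)\,ds,\qquad\bar v=\dot{\bar x},\qquad b=\Psi(\bar x)=a\big(1+O(1/R)\big).
\]

Fix $t$, and let $u=Dx(t)/T=O(1/R)$. The function $x(t+s)-su$ takes the same value at $s=-T$ and at $s=0$. Let $W$ be the $T$-periodic function of mean zero which differs from it by a constant on $[-T,0]$. It is Lipschitz, with $W,\dot W=O(a)$. Since $Dv=O(R^{-2})$, we have for $s\in[-T-\tau,T]$
\begin{equation}\label{decomp}
x(t+s)=\bar x+su+W(s)+O(R^{-2}),\qquad v(t+s)=u+\dot W(s)+O(R^{-2}).
\end{equation}
The constant term in the first formula is identified by \eqref{chi}. In particular, $\bar v=O(1/R)$.

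Introduce the periodic functions of mean zero
\[
\zeta(s)=\eta(t+s)-W(s-\tau),\qquad B(s)=\dot W(s-\tau)-\dot W(s).
\]
From \eqref{decomp} and \eqref{symbol} we get, for $|s|\le T$,
\begin{align*}
\alpha(t+s)-b&=\big[\Psi(\bar x-\zeta(s))-b\big]+(s-\tau)\nabla\Psi(\bar x)\cdot u+O(aR^{-3}),\\
(\dot\eta-v)(t+s)&=\dot\zeta(s)+B(s)-u+O(R^{-2}).
\end{align*}
The first line is $O(a/R)$. Insert these expressions in the identity
\[
\dot{\bar v}=-b\bar v+\int\chi(s)\big(\alpha(t+s)-b\big)(\dot\eta-v)(t+s)\,ds .
\]
By \eqref{chi}, the product of $(s-\tau)\nabla\Psi(\bar x)\cdot u$ with $\dot\zeta+B$ contributes zero. Its product with $u$ is $O(aR^{-3})$. Since $\av\zeta=0$, we also have $\av{\Psi(\bar x-\zeta)-b}\,u=O(aR^{-3})$. Therefore
\begin{equation}\label{avg}
\dot{\bar v}=-b\bar v+\av{\Psi(\bar x-\zeta)\dot\zeta}+P+O(aR^{-3}),\qquad P=\av{\Psi(\bar x-\zeta)B}.
\end{equation}

\medskip
\emph{Step 4: the averaged forces.} We first identify $W$. On $[t-T,t]$ we have $\dot v=b(\dot\eta-v)+O(a/R)$, with $b$ frozen at time $t$. We integrate and use the definition of $W$. The constant of integration is determined by taking the mean, and we obtain
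\begin{equation}\label{W}
\dot W+bW=b\,\eta(t+\cdot)+O(a/R).
\end{equation}
For $b\in[0,H]$, let $W^b$ be the periodic solution of mean zero of $\dot W^b+bW^b=b\eta$, and put $\zeta^b=\eta-W^b(\cdot-\tau)$. On periodic functions of mean zero, the operator $(\frac d{ds}+b)^{-1}$ is bounded from $L^2$ to the Sobolev space $H^1$, uniformly and smoothly in $b\in[0,H]$. This is seen from Fourier series. Hence $b\mapsto\zeta^b\in H^1$ is of class $C^1$, with $\zeta^0=\eta$, and
\begin{equation}\label{zeta}
\|\zeta-\zeta^b(t+\cdot)\|_{H^1}=O(a/R).
\end{equation}
In particular, $\cA(\zeta)=\cA+O(a)\ne0$.

Next we use the centroid of the area enclosed by $\zeta$, namely
\[
c(\zeta)=\frac1{2\cA(\zeta)}\big(\av{\zeta_1^2\dot\zeta_2},\,-\av{\zeta_2^2\dot\zeta_1}\big).
\]
It is invariant under time shifts, and it is a smooth function of $\zeta$ near $\eta$ in $H^1$. The curve $\tilde\zeta=\zeta-c(\zeta)$ satisfies $\av{\tilde\zeta_1^2\dot\zeta_2}=\av{\tilde\zeta_2^2\dot\zeta_1}=0$. Integration by parts then shows that all the moments $\av{\tilde\zeta_i\tilde\zeta_j\dot\zeta_k}$ vanish. Also, $\av{(q\cdot\tilde\zeta)\dot\zeta}=\cA(\zeta)q^\perp$ for every $q\in\R^2$. A Taylor expansion of $\Psi$ at $\bar x-c(\zeta)$ thus gives
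\[
\av{\Psi(\bar x-\zeta)\dot\zeta}=-\cA(\zeta)\,\nabla\Psi\big(\bar x-c(\zeta)\big)^\perp+O(aR^{-3}).
\]
Define
\[
y(t)=\bar x(t)-c\big(\zeta^{b(t)}\big)=Rn+O(1).
\]
By \eqref{zeta}, $y$ differs from $\bar x-c(\zeta)$ by $O(a/R)$, so we may evaluate $\nabla\Psi$ at $y$ instead. As $\nabla\Psi(y)=-2\beta\Psi(y)y/(1+|y|^2)$, equation \eqref{avg} becomes
\begin{equation}\label{avg2}
\dot{\bar v}=-b\bar v+b\mu\frac{y^\perp}{|y|^2}+P+O(aR^{-3}),
\end{equation}
with a scalar coefficient $\mu=2\beta\cA+O(a)$.

It remains to compute $P$. If $\tau\in T\Z$, then $B=0$ and $P=0$. Otherwise $\beta=1/2$, and $a$ is comparable to $1/R$. In this case $\nabla\Psi(\bar x)=-HR^{-2}n+O(R^{-3})$ and $\zeta=\eta(t+\cdot)+O(1/R)$. Moreover, \eqref{W} gives $B=HR^{-1}(\eta_\tau-\eta)(t+\cdot)+O(R^{-2})$. Since $\av B=0$,
\[
P=H^2R^{-3}\av{(n\cdot\eta)(\eta_\tau-\eta)}+O(R^{-4}).
\]
For a scalar periodic function $h$ one has $\av{h(h_\tau-h)}=-\frac12\av{(h-h_\tau)^2}$. So in both cases
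\begin{equation}\label{P}
P=O(R^{-3}),\qquad y\cdot P=\big(\Lambda(n)-4\beta^2\cA^2+O(a)\big)R^{-2}.
\end{equation}

\medskip
\emph{Step 5: the radial drift.} Let $L=y^\perp\cdot\bar v$ and $Q=y\cdot\bar v$. Both are $O(1)$. We have $\dot b=\nabla\Psi(\bar x)\cdot\bar v=O(aR^{-2}|\bar x\cdot\bar v|)$, and therefore
\begin{equation}\label{ydot}
\dot y=\bar v+O\big(aR^{-2}(|Q|+R^{-1})\big).
\end{equation}
From \eqref{avg2}, \eqref{P} and \eqref{ydot} we deduce
\[
\dot L=-b(L-2\beta\cA)+O(a^2),\qquad\dot Q=-bQ+|\bar v|^2+y\cdot P+O(aR^{-2}).
\]
By \eqref{relax}, $L=2\beta\cA+O(a)$ and $Q=O(a^{-1}R^{-2})=O(1/R)$. Thus
\[
|\bar v|^2=\frac{L^2+Q^2}{|y|^2}=\frac{4\beta^2\cA^2+O(a)}{R^2},\qquad\dot Q=-bQ+\frac{\Lambda(n)+O(a)}{R^2}.
\]
By \eqref{va}, the derivative of $\Lambda(n)/(aR^2)$ is $O(R^{-3})$. So $Y=Q-\Lambda(n)/(aR^2)$ satisfies $\dot Y=-bY+O(aR^{-2})$, and a last use of \eqref{relax} gives $Y=O(R^{-2})$. With \eqref{ydot} we obtain $y\cdot\dot y=(\Lambda(n)+O(a))/(aR^2)$. Finally, $aR^2=H|y|^{2-2\beta}(1+O(1/R))$, and so
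\begin{equation}\label{drift}
\frac d{dt}|y|^{4-2\beta}=\frac{4-2\beta}H\big(\Lambda(n)+O(a)\big),\qquad10t_1\le t<t^*-T .
\end{equation}

For large $R_0$ the right-hand side of \eqref{drift} has a positive lower bound. Since $|y|=R+O(1)$ and $R(10t_1)=R_0+O(R_0^{1/2})$, the distance $R$ cannot reach $R_0/2$. Hence $t^*=+\infty$. Then $R\to+\infty$ and $a\to0$, and the theorem follows by integrating \eqref{drift}.
\end{proof}

\begin{Corollary}
Let $d=2$, $0<\beta<1/2$, $T>0$ and $\tau\ge0$, and consider any HL-flock. There is a set of manoeuvres, open in $C^1_T$ and dense in every $C^k_T$, for which the following alternative holds. If $\tau\notin T\Z$, each of them gathers the flock. If $\tau\in T\Z$, each of them admits an open set of initial data with $X(t)\to+\infty$.
\end{Corollary}

\begin{proof}
In the first case, take the set $\cG$ of Theorem \ref{main}. In the second case, take $\{\cA\ne0\}$ and apply Theorem \ref{escape}. This set is open. It is dense because, if $\xi_0$ is a circle, $\cA(\xi+s\xi_0)$ is a quadratic polynomial in $s$ with nonzero leading coefficient.
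\end{proof}

\begin{Remark}
Both behaviours occur for one and the same manoeuvre. Let $0<\beta<1/2$. A square with corners rounded by circular arcs, flown at constant speed, is kinked for all $\tau$ outside a locally finite set. So it gathers every planar HL-flock for all sufficiently small $\tau>0$, while it can lose agent $2$ for $\tau=0$. A circle flown at constant speed gathers every planar tree for $0<\tau<T$, by Theorem \ref{main}(b) with $\nu=2$. It can lose agent $2$ at both endpoints $\tau=0$ and $\tau=T$.
\end{Remark}

\begin{Remark}
The assumption $\beta<1/2$ in Theorem \ref{main} cannot be relaxed to $\beta\le1/2$. Let $\beta=1/2$ and $d=2$. The condition $\min\Lambda>0$ is open in $C^1_T$. If $\cA(\xi)\ne0$, it holds for $s\xi$ with $s$ large, because the two terms of $\Lambda$ scale like $s^4$ and $s^2$. For a circle of radius $r$ and angular frequency $\omega$ it reads
\[
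r\omega>2H\,|\sin(\omega\tau/2)| .
\]
For the same reason, the smallness of $\eps$ in Theorem \ref{collapse} is necessary when $\beta=1/2$.
\end{Remark}

\begin{Remark}\label{convention}
Another common way of introducing the delay uses the weights $\Psi(x_i(t)-x_j(t-\tau))$. With this choice, agent $2$ obeys the undelayed equation with leader $x_1(\cdot-\tau)$. By Theorem \ref{escape}, every planar manoeuvre with $\cA\ne0$ can then lose it, for every $\tau$. Thus the two conventions lead to opposite conclusions behind a manoeuvring leader.
\end{Remark}

\begin{Remark}
For $d\ge3$, Theorem \ref{escape} applies to a planar manoeuvre and to data lying in its plane, since that plane is invariant. We do not treat non-planar manoeuvres when $\tau\in T\Z$.
\end{Remark}

\end{document}
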